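# Falsifiability and the learnability of reality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partial observability; Appearance; Reality; Masking process; Concealment; Falsifiability; Certificate complexity; Probably approximately correct

## Abstract

In Michael's autodidactic model, an agent learns from partial observations a rule whose definite predictions are rarely wrong. Such a rule may still be false of the examples behind the observations. We ask when an agent can learn a rule that is *true* of those examples, if the bound on concealment that the model places on the target attribute is placed on every attribute.

We answer this question, in terms of sample size, for all concept classes closed under renaming of attributes. Polynomially many observations suffice if and only if one of the two labels is *falsifiable*: whenever a concept assigns that label to an example, the observation reveals this with inverse-polynomial probability. If both labels are falsifiable, every concept consistent with the sample is nearly true. If only one is, then a true rule can be learned, but some subclasses require hypotheses from outside the subclass. If neither is, then some two concepts already defeat every learner. In particular, conjunctions and disjunctions are each learnable, while their union requires exponentially many observations.

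The concealment that a class tolerates is determined, up to a logarithmic factor, by its one-sided fractional certificate complexity. Every degree of concealment is the exact threshold of some class. The characterization also holds for sensors that depart from independent random masking with an arbitrarily small constant probability, although it fails when that probability is zero.

## 1. Introduction

An agent that senses its environment only in part may want two things from a learned rule. It may want the rule to make few mistakes on the appearances that its sensors deliver. It may also want the rule to describe the reality behind them, so that the rule remains usable when the sensors are improved or replaced.

Michael [18] introduced the autodidactic model to study learning across the divide between appearance and reality. He showed that consistency with observations implies accurate predictions, provided that the sensors have a bounded *degree of concealment* for the target attribute. This is a guarantee of the first kind. A rule is excused whenever too many of its attributes are hidden, and a false rule may be excused almost always.

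Nothing more can be expected if some attribute is never seen. But the model treats all attributes alike, and concealment makes sense for each of them. We therefore ask: *if the concealment of every attribute is bounded, for which concept classes can an agent learn what is true of the underlying examples?* To our knowledge this question has not been posed before.

Section 2 formalizes the question and states the answer. The deciding quantity is the probability with which a concept is forced to commit to its prediction, measured separately for the two labels. It is enough that this probability be non-negligible for one label, and no statistical method succeeds when it is negligible for both. Section 3 places this result among earlier ones.

Section 4 gives the learners. Section 5 proves the converse, by having sensors make one reality imitate another. It also shows that the quadratic sample size of our main learner cannot be improved in general. Section 6 relates the criterion to certificate complexity and applies it to familiar classes and to linear codes. Section 7 extends the characterization to sensors that are almost random, and Section 8 lists what remains open.

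Our characterization concerns the number of observations, not running time. The negative results need no complexity assumptions.

## 2. Veridical learnability

### 2.1. From accurate rules to true rules

We recall what we need from [18]. The attributes are $\mathcal A=\{x_1,\dots,x_n,x_t\}$, where $x_t$ is the target. An *example* is a pair $\mathtt{exm}=(u,y)$ of an assignment $u\in\{0,1\}^n$ and a target value $y\in\{0,1\}$. We identify formulas with the boolean functions they compute. A distribution $\mathcal D$ over examples *supports* a set $\mathcal C$ of formulas if, for some *target concept* $c\in\mathcal C$, we have $y=c(u)$ with probability 1.

A *masking process* $\mathtt{mask}$ draws a *visible set* $V\subseteq\mathcal A$ from a law that may depend on the example. The resulting *observation* $\mathtt{obs}=\mathtt{exm}|_V$ has $*$ in place of the values outside $V$. We write $\mathtt{val}(\varphi\mid\mathtt{obs})=b$ if $\varphi$ has value $b$ on every completion of $\mathtt{obs}$, and $\mathtt{val}(\varphi\mid\mathtt{obs})=*$ if the completions disagree.

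A formula has an *accuracy conflict* if $\mathtt{val}(\varphi\mid\mathtt{obs})=1-y$, and a *consistency conflict* if in addition $x_t\in V$. It is $(1-\varepsilon)$-*accurate* if accuracy conflicts have probability at most $\varepsilon$.

Suppose that the only example is $(1^n,0)$, and that attributes are visible independently with probability $0.99$. The rule $x_1\wedge\dots\wedge x_n$ is then $(1-0.99^n)$-accurate, although it is always false. This motivates a stronger requirement.

**Definition 2.1** *(Degree of truth).* A formula $h$ is **$(1-\varepsilon)$-true** under $\mathcal D$ if $\Pr_{(u,y)\leftarrow\mathcal D}[h(u)\ne y]\le\varepsilon$.

Equivalently, $h$ is $(1-\varepsilon)$-accurate under *every* masking process.

A *concept class* is a sequence $\mathcal C=(\mathcal C_n)$ of sets of formulas over $x_1,\dots,x_n$. We assume throughout that $\log|\mathcal C_n|$ is polynomially bounded, as is necessary even for learning from complete examples [5]. A *sensor class* is a set of masking processes.

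**Definition 2.2** *(Veridical learnability).* A possibly randomized algorithm **$(\varepsilon,\delta)$-learns** $\mathcal C_n$ from $m$ observations with sensors in $\mathcal S$ if the following holds for every $\mathcal D$ supporting $\mathcal C_n$ and every $\mathtt{mask}\in\mathcal S$. Given $m$ independent observations from $\mathtt{mask}(\mathcal D)$, it returns a $(1-\varepsilon)$-true formula with probability at least $1-\delta$.

The class $\mathcal C$ is **veridically learnable** with sensors in $\mathcal S$ if $m$ can be taken polynomial in $n$, $1/\varepsilon$ and $1/\delta$. It is **properly** so if the returned formula also belongs to $\mathcal C_n$.

We call $\mathcal C$ **closed under renaming** if $c(x_{\pi(1)},\dots,x_{\pi(n)})\in\mathcal C_N$ for every $c\in\mathcal C_n$ and every injection $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$. This expresses that the agent does not know beforehand which attributes play which role. The standard syntactic classes have this property.

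### 2.2. What if no attribute is concealed?

The next definition applies the degree of concealment [18, Definition 2.5] to all attributes at once.

**Definition 2.3** *(Sensors of bounded concealment).* For $\eta\in(0,1)$, the class $\mathcal S_\eta$ consists of the masking processes that are at most $(1-\eta)$-concealing for every attribute, w.r.t. all formulas over the other attributes. That is, for every example $\mathtt{exm}$, every $x_i\in\mathcal A$, and every formula $\varphi$ over $\mathcal A\setminus\{x_i\}$,
$$\Pr\big[\mathtt{obs}[i]\ne *\ \big|\ \mathtt{obs}\leftarrow\mathtt{mask}(\mathtt{exm});\ \mathtt{val}(\varphi\mid\mathtt{obs})=1-\mathtt{exm}[i]\big]\ge\eta$$
whenever the condition has positive probability.

It is convenient to restate this without formulas. A family $\mathcal U$ of subsets of $\mathcal A$ is *increasing* if it is closed under supersets. It *ignores* an attribute $x$ if membership in $\mathcal U$ is unaffected by adding or removing $x$. We call a law of $V$ **$\eta$-revealing** if, for every attribute $x$ and every increasing $\mathcal U$ that ignores $x$,
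$$\Pr[V\in\mathcal U,\ x\in V]\ \ge\ \eta\Pr[V\in\mathcal U].\tag{1}$$

**Lemma 2.1** *(Properties of revealing laws).* *A masking process is in $\mathcal S_\eta$ if and only if its law at every example is $\eta$-revealing. Moreover:*

(i) *Under an $\eta$-revealing law, every increasing $\mathcal U$ and every $T\subseteq\mathcal A$ satisfy*
$$\Pr[V\in\mathcal U,\ T\subseteq V]\ge\eta^{|T|}\Pr[V\cup T\in\mathcal U].$$

(ii) *Every law with $\Pr[V=\mathcal A]\ge\eta$ is $\eta$-revealing.*

(iii) *Suppose that sets from a fixed list are selected independently, and their union is hidden. If each attribute stays visible with probability at least $\eta$, the law is $\eta$-revealing.*

(iv) *A law remains $\eta$-revealing when attributes are deleted, or when always-visible attributes are added.*

**Proof.** Fix $\mathtt{exm}$ and $x_i$. The sets $V$ with $\mathtt{val}(\varphi\mid\mathtt{exm}|_V)=1-\mathtt{exm}[i]$ form an increasing family that ignores $x_i$. Every such family $\mathcal U$ arises in this way. Indeed, let $\varphi$ have value $1-\mathtt{exm}[i]$ on exactly those assignments whose set of agreements with $\mathtt{exm}$ lies in $\mathcal U$. The agreement sets of the completions of $\mathtt{exm}|_V$ are the supersets of $V\setminus\{x_i\}$ in $\mathcal A\setminus\{x_i\}$, and all of them lie in $\mathcal U$ exactly when $V$ does. This proves the equivalence.

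For (i), the family $\mathcal U'=\{V:V\cup T\in\mathcal U\}$ is increasing and ignores all of $T$. Intersect it with the events $x\in V$, for one $x\in T$ at a time, and apply (1) at each step. When $T\subseteq V$, membership in $\mathcal U'$ and in $\mathcal U$ coincide.

For (ii), every non-empty increasing family contains $\mathcal A$, so the left side of (1) is at least $\eta$.

For (iii), both $V\in\mathcal U$ and $x\in V$ are decreasing events in the independent selections. Harris's inequality [12] states that such events are non-negatively correlated.

For (iv), an increasing family that ignores a retained attribute pulls back to a family of the same kind, and (1) is trivial for an always-visible attribute. □

### 2.3. Falsifiable predictions

We say that $V$ **certifies** $\varphi$ at $u$ if $\varphi$ is constant on the assignments that agree with $u$ on $V$. The formula then makes a definite prediction, which the target may contradict. The certifying sets form an increasing family that ignores $x_t$.

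**Definition 2.4** *(Degree of falsifiability).* Let $\kappa_\eta(\varphi,u)$ be the minimum, over all $\eta$-revealing laws, of the probability that $V$ certifies $\varphi$ at $u$. The **degree of falsifiability** of a label $b\in\{0,1\}$ is
$$\kappa^b_\eta(\mathcal C_n)=\min\{\kappa_\eta(c,u): c\in\mathcal C_n,\ c(u)=b\},$$
where an empty minimum is 1. The class $\mathcal C$ is **one-sidedly falsifiable** if $\max_b\kappa^b_\eta(\mathcal C_n)\ge1/\mathrm{poly}(n)$. It is **two-sidedly falsifiable** if $\min_b\kappa^b_\eta(\mathcal C_n)\ge1/\mathrm{poly}(n)$.

By (1), $\kappa_\eta(\varphi,u)$ is the value of a linear program, so the minimum is attained. It refers to one formula at one assignment, and involves neither a learner nor a distribution over examples. Our main result is that it nevertheless decides learnability.

**Theorem 2.2** *(The relation of falsifiability and learnability).* *Fix $\eta\in(0,1)$, let sensors range over $\mathcal S_\eta$, and let $\mathcal C$ be closed under renaming. The following are equivalent:*

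(A1) *$\mathcal C$ is one-sidedly falsifiable;*

(A2) *$\mathcal C$ is veridically learnable;*

(A3) *every subclass of $\mathcal C$ with at most two formulas for each $n$ is veridically learnable.*

*The following are also equivalent:*

(B1) *$\mathcal C$ is two-sidedly falsifiable;*

(B2) *for some polynomial sample size, every distribution supporting $\mathcal C_n$, and every sensor, with probability at least $1-\delta$ all formulas in $\mathcal C_n$ without a consistency conflict on the sample are $(1-\varepsilon)$-true;*

(B3) *every subclass of $\mathcal C$ is properly veridically learnable.*

The proof is completed in Section 5.1. Some closure assumption is needed, since a class with a single formula is learnable from no observations at all.

## 3. Discussion and related work

### 3.1. What is a learned rule judged against?

Michael [18] judges rules on partial observations. Under that criterion, a PAC learner with monotone concepts and hypotheses can be adapted to arbitrary masking [18, Corollary 4.4]. Section 6 shows that monotonicity offers no such protection when rules are judged on examples.

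Judging on complete examples is customary when the visible set is *independent* of the example. Decatur and Gennaro [7] treat random erasures. Ben-David and Dichterman [3] let the learner choose the visible attributes, and Birkendorf et al. [4] characterize learnability in that model. Most recently, Kou, Wang and Meka [16] ask which classes are learnable from polynomially many randomly erased examples, and determine the sample complexity of halfspaces with a margin. In such models the frequency of a pattern in reality can be estimated from its frequency in appearances. Bounded concealment does not permit this.

For masks that depend on the example, the closest lower bounds we know are those of Caramanis, Kalavasis and Kouridakis [6], in the realizable contamination model of Ma et al. [17]. They show that mean estimation and linear regression need exponentially many observations at errors sufficiently far below the contamination rate. Section 7 takes that model, with independent erasures as its random component, and characterizes all learnable boolean classes that are closed under renaming.

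### 3.2. Is falsifiability assumed or derived?

Juba [13] and Ge and Juba [9] adapt concealment so that a false formula is, by assumption, visibly false with some probability. Ge and Juba show that this is necessary for *testing* whether a given formula is valid [9, Corollary 12].

Necessity for learning does not follow, because a learner need not be able to test its own hypothesis. Indeed, disjunctions are veridically learnable, even though a wrong prediction of 0 by a long disjunction may almost never be exposed. Theorem 2.2 identifies how much falsifiability learning does require: one label, the same for all concepts in $\mathcal C_n$.

The vocabulary is borrowed from Popper [19]. Kelly [15] studies the asymmetry of verification and refutation in learning in the limit.

### 3.3. Origins of the techniques

Theorem 4.1 combines Michael's discounting argument [18, Theorem 2.2] with the usual union bound. Theorem 4.2 combines Valiant's elimination idea [21] with a greedy selection resembling that of Goldwasser et al. [11], where a quadratic rate also arises. The negative results use pairs of indistinguishable environments, as Kearns and Li [14] do for malicious errors. Our sensors, however, cannot report a false value, so every misleading observation must come from a correctly labelled example.

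## 4. Positive learnability results

In this section $\mathcal C$ is a finite set of formulas. A masking process **$(\kappa,\eta)$-exposes** the label $b$ if, for every $c\in\mathcal C$ and every example $(u,y)$ with $c(u)=b$,
$$\Pr[\mathtt{val}(c\mid\mathtt{obs})=b]\ge\kappa\qquad\text{and}\qquad\Pr[\mathtt{val}(c\mid\mathtt{obs})=b,\ \mathtt{obs}[t]\ne*]\ge\eta\kappa.$$
By (1), every process in $\mathcal S_\eta$ does so with $\kappa=\kappa^b_\eta(\mathcal C)$. This is the only property of sensors that our learners use.

### 4.1. Learnability through consistency

**Theorem 4.1** *(Learning with two falsifiable labels).* *Suppose that both labels are $(\kappa,\eta)$-exposed, and draw $m\ge\ln(|\mathcal C|/\delta)/(\eta\kappa\varepsilon)$ observations. With probability at least $1-\delta$, every formula in $\mathcal C$ without a consistency conflict on the sample is $(1-\varepsilon)$-true.*

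**Proof.** A formula that is not $(1-\varepsilon)$-true has a consistency conflict on each observation with probability at least $\eta\kappa\varepsilon$. The probability that some such formula has none is at most $|\mathcal C|e^{-m\eta\kappa\varepsilon}\le\delta$. □

### 4.2. Learnability through bold conjectures

If only the label 1 is exposed, a formula may wrongly predict 0 without being caught. The learner should then predict 1 as widely as the evidence permits. Taking the disjunction of all unrefuted concepts could accumulate too many small errors. We take only a few, chosen so that no unrefuted concept commits to 1 on many further observations.

**Theorem 4.2** *(Learning with one falsifiable label).* *Suppose that every process in $\mathcal S$ $(\kappa,\eta)$-exposes the label $b$. Then $\mathcal C$ can be $(\varepsilon,\delta)$-learned with sensors in $\mathcal S$ from*
$$m=\left\lceil\frac{64\ln(4|\mathcal C|/\delta)}{\eta\,\kappa^2\varepsilon^2}\right\rceil$$
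*observations. The hypothesis is a disjunction (if $b=1$) or a conjunction (if $b=0$) of at most $4/(\kappa\varepsilon)$ formulas from $\mathcal C$.*

**Proof.** By symmetry let $b=1$, and set $\theta=\kappa\varepsilon/4$. Say that $\varphi$ *covers* $\mathtt{obs}$ if $\mathtt{val}(\varphi\mid\mathtt{obs})=1$. The learner proceeds as follows.

> Discard each formula in $\mathcal C$ that covers a sampled observation with $\mathtt{obs}[t]=0$. Set $G=\emptyset$. While some remaining formula covers more than $\theta m$ sampled observations that no member of $G$ covers, add it to $G$. Return $h=\bigvee G$.

Each addition covers more than $\theta m$ new observations, so $|G|\le1/\theta$. We bound the two kinds of error separately.

A formula $\varphi$ with $\Pr[\varphi(u)=1,\ y=0]>\varepsilon\theta/2$ is refuted by each observation with probability at least $\eta\kappa\varepsilon\theta/2=\eta\kappa^2\varepsilon^2/8$. Hence all such formulas are discarded, except with probability $|\mathcal C|e^{-m\eta\kappa^2\varepsilon^2/8}\le\delta/2$. When they are,
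$$\Pr[h(u)=1,\ y=0]\le|G|\cdot\varepsilon\theta/2\le\varepsilon/2.$$

Now let $c$ be the target concept. For $G'\subseteq\mathcal C$, let $E(G')$ be the event that an observation is covered by $c$ and by no member of $G'$. If $\Pr[E(G')]>2\theta$, the Chernoff bound shows that, except with probability $e^{-\theta m/4}$, more than $\theta m$ sampled observations fall in $E(G')$. There are at most $(2|\mathcal C|)^{1/\theta}$ sets $G'$ of size at most $1/\theta$, and
$$\theta m/4\ \ge\ \theta^{-1}\ln(4|\mathcal C|/\delta)\ \ge\ \theta^{-1}\ln(2|\mathcal C|)+\ln(2/\delta).$$
So, except with probability $\delta/2$, that conclusion holds for all these sets at once.

The target $c$ is never discarded. When the loop ends, therefore, at most $\theta m$ sampled observations fall in $E(G)$, and it follows that $\Pr[E(G)]\le2\theta$.

Consider an example with $c(u)=1$ and $h(u)=0$. No member of $G$ covers any of its observations, while $c$ covers its observation with probability at least $\kappa$. Thus
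$$\Pr[h(u)=0,\ y=1]\le\Pr[E(G)]/\kappa\le\varepsilon/2.\qquad\square$$

## 5. Negative learnability results

We begin with a general construction. For a set $\mathcal K$ of laws over visible sets, let $\mathcal S(\mathcal K)$ consist of the masking processes whose law at every example is in $\mathcal K$. Call $\mathcal K$ **$\gamma$-permissive** if there is a *baseline* law $\beta$ such that $(1-\gamma)\beta+\gamma\nu\in\mathcal K$ for every law $\nu$. By Lemma 2.1(ii), the $\eta$-revealing laws are $(1-\eta)$-permissive, with full visibility as the baseline.

An example on which two concepts agree can be masked so as to resemble one on which they differ. The sensor must also show the imitating example according to the baseline. This gives nothing away, since that example may occur in both environments.

**Theorem 5.1** *(Sufficient condition for mutual imitation).* *Let $\mathcal K$ be $\gamma$-permissive, and let $\gamma,\kappa\in(0,1)$. Let $c_0,c_1$ be formulas that disagree at each of two, possibly equal, assignments $z_0,z_1$. Let $\nu_0,\nu_1\in\mathcal K$. Suppose that for each $i$, with probability at least $1-\kappa$ over $V\leftarrow\nu_i$, some assignment $u_i(V)$ agrees with $z_i$ on $V$ and satisfies*
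$$c_0(u_i(V))=c_1(u_i(V))=c_i(z_i).$$
*Then there are distributions $\mathcal D_0,\mathcal D_1$ and processes $\mathtt{mask}_0,\mathtt{mask}_1\in\mathcal S(\mathcal K)$ such that:*

(i) *$\mathcal D_i$ has target concept $c_i$, and gives probability $\gamma/2$ to the example $(z_i,c_i(z_i))$;*

(ii) *$\mathtt{mask}_0(\mathcal D_0)$ and $\mathtt{mask}_1(\mathcal D_1)$ have total variation distance at most $\gamma\kappa$.*

*In particular, identifying $i$ with probability at least $3/4$ in both environments requires at least $1/(2\gamma\kappa)$ observations.*

**Proof.** Let $\nu_i'$ be $\nu_i$ conditioned on the existence of $u_i(V)$. The two laws are at distance at most $\kappa$. Put $e_i=(z_i,c_i(z_i))$ and $e_i(V)=(u_i(V),c_i(z_i))$. Both concepts label $e_i(V)$ correctly, and
$$e_i(V)|_V=e_i|_V.\tag{2}$$
Environment $i$ draws an example and a visible set jointly, in one of three ways.

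(a) With probability $\gamma/2$, take the example $e_i$ and draw $V\leftarrow\nu_i$.

(b) With probability $\gamma/2$, draw $V\leftarrow\nu'_{1-i}$ and take the example $e_{1-i}(V)$.

(c) With probability $1-\gamma$, draw $j\in\{0,1\}$ uniformly and $W\leftarrow\nu_j'$. Take the example $e_j(W)$, and draw $V\leftarrow\beta$ independently.

Let $\mathcal D_i$ be the law of the example, and let $\mathtt{mask}_i$ use the conditional law of $V$ given the example. Outside the support, let it use $\beta$.

The example $e_i$ arises only in case (a), because the two concepts agree on all examples of cases (b) and (c). This proves (i), and shows that the law at $e_i$ is $\nu_i\in\mathcal K$.

For any other example $e$ in the support, let $p_j=\Pr_{W\leftarrow\nu_j'}[e_j(W)=e]$. Case (b) contributes mass $\gamma p_{1-i}/2$ to $e$, and case (c) contributes $(1-\gamma)(p_0+p_1)/2$. The law at $e$ is therefore a mixture that gives weight at least $1-\gamma$ to $\beta$, and so it lies in $\mathcal K$.

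Let $O_j$ and $O'_j$ be the laws of $e_j|_V$ under $\nu_j$ and $\nu_j'$. Case (c) does not depend on $i$. By (2), the two distributions of observations differ by
$$\tfrac\gamma2(O_0-O_0')+\tfrac\gamma2(O_1'-O_1),$$
which proves (ii). Samples of size $m$ are then at distance at most $m\gamma\kappa$, whereas identifying $i$ requires distance at least $1/2$. □

### 5.1. Non-learnability of unfalsifiable classes

Renaming lets us place two concepts on disjoint attributes. Hidden values can then change either concept without affecting the other.

**Theorem 5.2** *(Necessity of falsifiability).* *Let $\mathcal C$ be closed under renaming, let sensors range over $\mathcal S_\eta$, and let $\varepsilon<(1-\eta)/2$.*

(i) *If $\kappa=\max_b\kappa^b_\eta(\mathcal C_n)<1$, then some pair $\{c_0,c_1\}\subseteq\mathcal C_{2n}$ cannot be $(\varepsilon,1/4)$-learned from fewer than $1/(2(1-\eta)\kappa)$ observations.*

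(ii) *If $\kappa=\min_b\kappa^b_\eta(\mathcal C_n)<1$, then the same bound holds for some pair, for learners that must return a member of the pair.*

*Both statements hold even if the target attribute is never masked.*

**Proof.** Write assignments to $2n$ attributes as $(u,v)$, with $u,v\in\{0,1\}^n$. We apply Theorem 5.1 with $\gamma=1-\eta$ and full visibility as the baseline.

For (i), choose for each label $b$ a formula $f_b\in\mathcal C_n$, an assignment $a_b$ with $f_b(a_b)=b$, and an $\eta$-revealing law $\mu_b$ that certifies $f_b$ at $a_b$ with probability at most $\kappa$. Set
$$c_0(u,v)=f_0(u),\qquad c_1(u,v)=f_1(v),\qquad z_0=z_1=(a_0,a_1).$$
Let $\nu_0$ mask the second half according to $\mu_1$ and show everything else. Let $\nu_1$ mask the first half according to $\mu_0$ and show everything else. Both laws are $\eta$-revealing by Lemma 2.1(iv).

With probability at least $1-\kappa$ under $\nu_0$, some $v$ agrees with the visible part of $a_1$ and has $f_1(v)=0$. Both concepts then have the value $0=c_0(z_0)$ at $(a_0,v)$. The argument for $\nu_1$ is symmetric, so Theorem 5.1 applies. Since $\varepsilon<\gamma/2$, a $(1-\varepsilon)$-true hypothesis in environment $i$ has value $i$ at $(a_0,a_1)$, and thus identifies $i$.

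For (ii), choose $f\in\mathcal C_n$, an assignment $a$, and an $\eta$-revealing law $\mu$ that certifies $f$ at $a$ with probability $\kappa$. Since $\kappa<1$, there is an $a'$ with $f(a')\ne f(a)$. Set
$$c_0(u,v)=f(u),\qquad c_1(u,v)=f(v),\qquad z_0=(a',a),\qquad z_1=(a,a').$$
Let $\nu_i$ apply $\mu$ to the half of $z_i$ that equals $a$, and show everything else. With probability $1-\kappa$, that half can be completed so that both concepts have the value $f(a')=c_i(z_i)$. Theorem 5.1 applies again. In environment $i$ the formula $c_{1-i}$ errs with probability $\gamma/2>\varepsilon$, so a successful learner returns $c_i$. □

**Proof of Theorem 2.2.** Theorem 4.2, applied for each $n$ to the more falsifiable label, gives (A1)⇒(A2). The implication (A2)⇒(A3) is immediate. If (A1) fails, the pairs from Theorem 5.2(i) form a subclass whose sample size, at fixed $\varepsilon$ and $\delta$, is not polynomially bounded. Hence (A3)⇒(A1).

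Theorem 4.1 gives (B1)⇒(B2). Under (B2), any subclass is properly learned by returning a member without consistency conflicts, and the target concept is such a member. This gives (B3). Finally, Theorem 5.2(ii) gives (B3)⇒(B1). □

Complete unlabelled examples can yield exponential savings under random erasures [16]. They do not circumvent our characterization when the target may be masked. In the proof of Theorem 5.1 with $z_0=z_1$, add a fourth case of weight $\gamma/2$ that draws $W\leftarrow\nu'_i$, takes $e_i(W)$, and hides all attributes. Then renormalize. The baseline has weight exactly $1-\gamma$ at every imitating example, the distance does not grow, and $e_i$ has probability at least $\gamma/3$. The two environments now have the *same* distribution over non-target attributes. So, for $\varepsilon<(1-\eta)/3$, the bound of Theorem 5.2(i) applies even to a learner that knows this distribution.

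### 5.2. The price of having only one falsifiable label

The bound of Theorem 4.1 is linear in $1/(\kappa\varepsilon)$, while that of Theorem 4.2 is quadratic. The difference is real, even though the examples are noiseless. For the class below, Theorem 4.2 is tight up to a factor of $O(\log(1/(\eta\varepsilon)))$.

**Theorem 5.3** *(Optimality of the quadratic rate).* *Let $\eta\le1/2$ and $\varepsilon\le1/32$. There is a set $\mathcal C$ of $r=\lfloor1/(16\eta\varepsilon)\rfloor$ monotone disjunctions, with $\kappa=\kappa^1_\eta(\mathcal C)=\eta$, that cannot be $(\varepsilon,1/4)$-learned with sensors in $\mathcal S_\eta$ from fewer than $1/(1024\,\eta\kappa^2\varepsilon^2)$ observations.*

**Proof.** Note that $r\ge4$. Put $a=4\varepsilon$ and $\pi=a\eta^2/r$, and choose $s$ with $r\eta^s\le\pi/2$. Take $r$ disjoint groups of attributes, each with one *leader* and $s$ *followers*. Let $c_j$ be the disjunction of group $j$, and let $z_j$ set only the leader of group $j$ to 1. One visible true attribute certifies a disjunction, and at $z_j$ the leader is needed. Hence $\kappa^1_\eta(\mathcal C)=\eta$.

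Let $W$ contain each follower independently with probability $\eta$. Call $W$ *good* if it omits a follower from every group, which fails with probability at most $\pi/2$. For good $W$, obtain $w_j(W)$ from $z_j$ by setting all followers outside $W$ to 1. This assignment satisfies every concept.

For a random good $W$, consider the observation of $z_j$ that shows $W$ and all the leaders. Let $P_j$, $N_j$ and $Q_j$ be its laws when the target entry is $1$, $0$ and $*$, respectively. Masking the example $(w_j(W),1)$ can produce both $P_j$ and $Q_j$.

Let $\nu$ show an unconditioned $W$, show all the leaders together with probability $\eta$, and show the target with probability $\eta$, independently. Environment $J\in\{1,\dots,r\}$ has target concept $c_J$ and the following parts.

(a) Mass $a$ on $(z_J,1)$, masked by $\nu$ except that the target is always shown.

(b) For each $j\ne J$, mass $a/r$ on $(z_j,0)$, masked by $\nu$.

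(c) For each $j\ne J$, mass $a\eta$ on $(w_j(W),1)$, shown as $P_j$. In addition, mass $a\eta(1-\eta)/r$ on $(w_J(W),1)$, shown as $Q_J$.

(d) For each $j$, mass $a\eta$ on $(w_j(W),1)$, shown completely.

(e) The remaining mass on the all-zero example, shown completely.

In (c) and (d), $W$ is a random good set. Parts (a)–(d) have total mass at most $2a+2ra\eta<1$, and this mass does not depend on $J$. The laws in (a) and (b) are $\eta$-revealing by Lemma 2.1(iii). Every other example is completely visible with probability at least $1/2\ge\eta$, so Lemma 2.1(ii) applies to it.

Conditioning $W$ to be good in (a) and (b) moves the distribution of observations by at most $\pi/2$. After this change, every $P_j$ has weight $a\eta$ and every $Q_j$ has weight $a\eta(1-\eta)/r$. Parts (d) and (e), and the observations with hidden leaders, contribute the same in all environments. The only part that depends on $J$ is $\pi\sum_{j\ne J}N_j$. Any two of the original distributions of observations are therefore at distance at most $2\pi$.

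Let $E_J$ be the event that the hypothesis accepts $z_J$, and accepts at most $r/2$ of $z_1,\dots,z_r$. In environment $J$, a $(1-\varepsilon)$-true hypothesis accepts $z_J$ and at most $\varepsilon r/a=r/4$ of the others. So $E_J$ has probability at least $3/4$ there.

At most $r/2$ of the events $E_1,\dots,E_r$ can hold together. Hence some $E_J$ has probability at most $1/2$ in environment 1. It follows that $2\pi m\ge1/4$. Since $r\ge1/(32\eta\varepsilon)$,
$$m\ge\frac{r}{32\,\varepsilon\eta^2}\ge\frac1{1024\,\eta^3\varepsilon^2}.\qquad\square$$

## 6. Falsifiability of concrete classes

### 6.1. How much concealment can be tolerated?

A *block* of $\varphi$ at $u$ is a set of attributes whose joint flipping changes the value of $\varphi$. A set certifies $\varphi$ at $u$ exactly when it meets every block. The least size of such a set is the certificate complexity $\mathrm{cert}(\varphi,u)$.

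The fractional relaxation $\mathrm{frac}(\varphi,u)$ is the least total of non-negative attribute weights that give each block weight at least 1. By linear programming duality, it is also the greatest total of non-negative block weights that load each attribute by at most 1. It is known as fractional certificate complexity or fractional block sensitivity [10,20], and is within a constant factor of Aaronson's randomized certificate complexity [1].

**Theorem 6.1** *(Falsifiability and certificates).* *For every $\varphi$, $u$ and $\eta$,*
$$\max\big\{\eta^{\mathrm{cert}(\varphi,u)},\ 1-(1-\eta)\,\mathrm{frac}(\varphi,u)\big\}\ \le\ \kappa_\eta(\varphi,u)\ \le\ \eta^{\mathrm{frac}(\varphi,u)}.$$

**Proof.** By Lemma 2.1(i), a smallest certifying set is entirely visible with probability at least $\eta^{\mathrm{cert}(\varphi,u)}$.

Next, take optimal attribute weights. The hidden attributes have expected weight at most $(1-\eta)\,\mathrm{frac}(\varphi,u)$. If $V$ does not certify, they contain a block, and so have weight at least 1. Markov's inequality gives the second lower bound.

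For the upper bound, take optimal block weights $\lambda_B$. Select each block $B$ independently with probability $1-\eta^{\lambda_B}$, and hide the selected blocks. An attribute $x$ stays visible with probability $\eta^{\sum_{B\ni x}\lambda_B}\ge\eta$, so the law is $\eta$-revealing by Lemma 2.1(iii). The visible set certifies only if no block is selected, which has probability $\eta^{\mathrm{frac}(\varphi,u)}$. □

Theorems 4.2 and 5.2 hold for each $n$ and $\eta$ separately. Combining them with Theorem 6.1 gives the following.

**Corollary 6.2** *(Tolerable concealment).* *Let $\mathcal C$ be closed under renaming, and suppose that*
$$F=\min_b\,\max\{\mathrm{frac}(c,u):c\in\mathcal C_n,\ c(u)=b\}>0.$$
*If $1-\eta\le1/(2F)$, then $O(\log(2|\mathcal C_n|/\delta)/\varepsilon^2)$ observations suffice to $(\varepsilon,\delta)$-learn $\mathcal C_n$. For every $\eta$ and every $\varepsilon<(1-\eta)/2$, at least $\frac12e^{(1-\eta)F}$ observations are needed to $(\varepsilon,1/4)$-learn $\mathcal C_{2n}$.*

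Polynomial learnability is thus lost at a concealment between $1/(2F)$ and $O(\log n/F)$.

For many formulas the bounds of Theorem 6.1 determine falsifiability exactly. A formula is *unate* if negating some of its attributes makes it monotone. Read-once formulas over $\wedge,\vee,\neg$ are unate.

**Corollary 6.3** *(Monotone and read-once formulas).* *Fix $\eta\in(0,1)$. A class of unate formulas that is closed under renaming is veridically learnable with sensors in $\mathcal S_\eta$ if and only if, for some $k=O(\log n)$, each $\mathcal C_n$ consists entirely of $k$-DNF formulas or entirely of $k$-CNF formulas.*

**Proof.** Negating attributes does not affect falsifiability, so consider a non-constant monotone $\varphi$. Let $T$ be a largest minimal set of attributes whose truth makes $\varphi$ true. Then $|T|$ is the least width of a DNF for $\varphi$, and every satisfying assignment has a certifying set of size at most $|T|$. At the assignment that sets exactly $T$ to 1, each attribute of $T$ is a block.

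By Theorem 6.1, $\kappa^1_\eta(\{\varphi\})=\eta^{|T|}$. The label 0 and CNF width are dual. Now apply Theorem 2.2. □

Table 1 lists further values, all immediate from Theorem 6.1. Its fourth row shows that veridical learnability, unlike PAC learnability, is not preserved by the union of two classes. The monotone classes in its last two rows are consistently learnable under arbitrary masking [18].

**Table 1.** Falsifiability and veridical learnability, for fixed $\eta\in(0,1)$ and constant $k$ with $1\le k\le n$.

| Concept class | $\kappa^1_\eta$ | $\kappa^0_\eta$ | Veridically learnable? |
|---|---|---|---|
| Decision trees of depth $k$ | $\eta^k$ | $\eta^k$ | Yes, by any consistent concept |
| $k$-DNF, including disjunctions | $\eta^k$ | $\eta^n$ | Yes |
| $k$-CNF, including conjunctions | $\eta^n$ | $\eta^k$ | Yes |
| Monotone conjunctions together with monotone disjunctions | $\eta^n$ | $\eta^n$ | No: $2^{\Omega(n)}$ observations |
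| Monotone linear thresholds; monotone-term 1-decision lists; parities | $\eta^n$ | $\eta^n$ | No: $2^{\Omega(n)}$ observations |

The classes in the first three rows are also learnable in polynomial time, by ordinary elimination [21]. For $k$-DNF, consider the $N\le(2n+1)^k$ terms, and return the disjunction of those never seen true together with a target value of 0. The terms of the target concept survive. A term that wrongly predicts 1 with probability above $\varepsilon/N$ is refuted by each observation with probability at least $\eta^{k+1}\varepsilon/N$.

### 6.2. Every degree of concealment is a threshold

In Corollary 6.3, learnability amounts to having short certificates, and the value of $\eta$ is immaterial. Neither feature holds in general.

**Theorem 6.4** *(Sharp thresholds).* *For every $\rho\in(0,1)$, some class closed under renaming is veridically learnable with sensors in $\mathcal S_\eta$ for every $\eta>\rho$, and requires $2^{\Omega(n)}$ observations for every $\eta<\rho$. Both of its labels have certificate complexity $\Omega(n)$.*

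**Proof.** Let $k=\lfloor\rho n\rfloor$. We first show that some $k\times n$ matrix $M$ over $\mathrm{GF}(2)$ has the following two properties.

(a) For every $g\ge1$, every set of $k+g$ columns has rank greater than $k-(n+2)/g$.

(b) For $1\le j\le k$, at most a $2n\cdot2^{j-k}$ fraction of the sets of $j$ columns are dependent.

Choose $M$ uniformly. If a given set violates (a), then $\ell=\lceil(n+2)/g\rceil$ independent vectors are orthogonal to all its columns. This has probability at most $2^{k\ell}2^{-\ell(k+g)}\le2^{-n-2}$. So (a) fails with probability at most $1/4$. A given set of $j$ columns is dependent with probability at most $2^{j-k}$. By Markov's inequality and a union bound over $j$, (b) fails with probability at most $1/2$.

Fix such an $M$ for each $n$, and call the vectors of its row space *codewords*. Let $f_n(u)=1$ exactly when $u$ is not a codeword. Let $\mathcal C_N$ consist of all renamings of the $f_n$ with $n\le N$, so that $|\mathcal C_N|\le N\cdot N!$. Below, $V$ denotes the visible attributes among those of $f_n$.

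Suppose that $\eta=\rho+2\tau$ with $\tau>0$. Fix a non-codeword $u$ and an $\eta$-revealing law. Since $\mathbb E|V|\ge\eta n$, we have $|V|\ge(\rho+\tau)n$ with probability at least $\tau$. By (a), the columns in such a $V$ have rank greater than $k-3/\tau$. Adding at most $3/\tau$ columns makes them span the column space of $M$, and then at most one codeword agrees with $u$ on them. One more attribute excludes that codeword.

Thus $V\cup T$ certifies $f_n$ at $u$ for some $T$ of size at most $L=\lfloor3/\tau\rfloor+1$. There are at most $(n+1)^L$ such sets, so one fixed $T$ works with probability at least $\tau(n+1)^{-L}$. Lemma 2.1(i) gives
$$\kappa_\eta(f_n,u)\ge\tau\big(\eta/(n+1)\big)^L.$$
By Lemma 2.1(iv), the same bound holds for every renaming of $f_n$. As $L$ is constant, the class is one-sidedly falsifiable, and hence learnable.

Suppose instead that $\eta=\rho-2\tau$ with $\tau>0$, and show attributes independently with probability $\eta$. Except with probability $e^{-2\tau^2n}$, we have $|V|\le(\rho-\tau)n$. For large $n$, property (b) implies that the visible columns are then independent, except with probability $4n2^{-\tau n}$. Every pattern on independent columns extends to a codeword, so such a $V$ cannot certify the label 1. Hence $\kappa^1_\eta(\mathcal C_n)\le2^{-\Omega(n)}$.

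At most $k$ unit vectors are codewords, so the zero vector has at least $n-k$ singleton blocks. Hence $\kappa^0_\eta(\mathcal C_n)\le\eta^{n-k}$. Theorem 5.2(i) now gives the exponential lower bound. Comparing these two estimates at $\eta=\rho/2$ with the bound $\kappa_\eta\ge\eta^{\mathrm{cert}}$ proves the claim about certificates. □

## 7. Learnability with nearly random sensors

One might suspect that the negative results depend on sensors far removed from random masking. They do not.

Let $\beta_p$ show each attribute independently with probability $p$. Let $\mathcal R_{p,\gamma}$ consist of the masking processes whose law at each example is $(1-\gamma)\beta_p+\gamma\nu$, where $\nu$ is arbitrary and may depend on the example. This is realizable contamination [6,17] of independent erasures. Define $\widehat\kappa^{\,b}_p(\mathcal C_n)$ as in Definition 2.4, using the single law $\beta_p$ in place of the minimum over revealing laws.

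**Theorem 7.1** *(Falsifiability with nearly random sensors).* *Fix $p,\gamma\in(0,1)$. Theorem 2.2 holds for sensors in $\mathcal R_{p,\gamma}$, with $\widehat\kappa^{\,b}_p$ in place of $\kappa^b_\eta$. In particular, whether a class closed under renaming is veridically learnable does not depend on $\gamma$.*

**Proof.** Under $\beta_p$, the visibility of the target is independent of that of the other attributes. Every process in $\mathcal R_{p,\gamma}$ therefore $\big((1-\gamma)\widehat\kappa^{\,b}_p,\ p\big)$-exposes the label $b$, and Theorems 4.1 and 4.2 apply.

The permitted laws are $\gamma$-permissive with baseline $\beta_p$, and they include $\beta_p$. Repeat both constructions of Theorem 5.2 with $\nu_0=\nu_1=\beta_p$. In each of them, the required completion changes only one half of $z_i$, and exists whenever the visible part of that half fails to certify. Theorem 5.1 gives the lower bound $1/(2\gamma\kappa)$ for $\varepsilon<\gamma/2$, with $\kappa=\max_b\widehat\kappa^{\,b}_p$ in the first construction and $\kappa=\min_b\widehat\kappa^{\,b}_p$ in the second. The equivalences follow as before. □

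At $\gamma=0$ the situation changes, because frequencies can then stand in for falsification. The estimator below is the standard correction for independent erasures (see, e.g., [8,16]).

**Theorem 7.2** *(Discontinuity at random masking).* *Fix $p\in[1/2,1)$. The union of the monotone conjunctions and the monotone disjunctions can be $(\varepsilon,\delta)$-learned from $O((n+\log(1/\delta))/\varepsilon^2)$ observations with sensors in $\mathcal R_{p,0}$. For every $\gamma\in(0,1)$ and $\varepsilon<\gamma/2$, it takes $2^{\Omega(n)}$ observations to $(\varepsilon,1/4)$-learn this class with sensors in $\mathcal R_{p,\gamma}$.*

**Proof.** Here $\widehat\kappa^{\,0}_p=\widehat\kappa^{\,1}_p=p^n$, so the lower bound follows from the preceding proof.

For the upper bound, keep the observations whose target is visible. This selection is independent of the examples and of the rest of the mask. For a disjunction $d$, let $X=(1-1/p)^K$, where $K$ counts the attributes of $d$ that are visible and true. Then $|X|\le1$. Each true attribute of $d$ contributes a factor $(1-p)+p(1-1/p)=0$ to the expectation of $X$, so $\mathbb E[X\mid u]=1-d(u)$.

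Consequently, $yX+(1-y)(1-X)$ is a bounded, unbiased estimate of the error of $d$. Conjunctions are dual. By Hoeffding's inequality and a union bound over at most $2^{n+1}$ formulas, the stated sample size estimates every error to within $\varepsilon/2$, with probability at least $1-\delta$. Return a formula with the least estimate. □

## 8. Outlook and future directions

Bounding the concealment of the target turns consistency into accuracy [18]. We have determined when bounding the concealment of every attribute allows the further step from accuracy to truth. For classes closed under renaming, it does so exactly when one label is falsifiable. Statistical correction can achieve more under exactly random masking, but any fixed probability of arbitrary masking removes that advantage at small errors.

Several questions remain. The learner of Theorem 4.2 searches the concept class, and we do not know which falsifiable classes can be learned in polynomial time. For a given class, our bounds leave the dependence on $1/\kappa$ between linear and quadratic. For an unfalsifiable class we have excluded errors below $(1-\eta)/2$, but have not determined the least error that can be reached. Finally, Theorem 5.1 lets sensors occasionally hide a carefully chosen set of attributes. It would be interesting to know what replaces falsifiability when every visible set must have nearly the same probability at all examples.
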